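\documentclass{article}
\usepackage{amsthm,amsmath,amssymb,natbib,times}
\usepackage[margin=3cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\Regret}{\operatorname{Regret}}
\newcommand{\Hilbert}{\mathcal{H}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\BO}{\mathcal{O}}
\newcommand{\Tail}{\mathcal{T}}
\newcommand{\Gen}{\mathcal{L}}
\newcommand{\eps}{\epsilon}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\ang}[1]{\langle #1\rangle}

\title{Exactly Minimax and Parameter-Free Online Linear Learning:\\
Sharp Bounds from a Hermite Boundary}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a Hilbert space of dimension at least two, the minimax regret of $T$-round online linear optimization against the unit ball is exactly $\sqrt T$. McMahan and Orabona found a family of algorithms that attain this value and also compete with comparators of any norm $U$; the best of their bounds is $\frac12(1+U^2)\sqrt T$. We determine how far this can be improved. An algorithm can be exactly minimax on the unit ball and still have regret at most $U\sqrt{2T\log(\kappa U\log^2U)}$ for all large $U$. This is possible for every $\kappa>\kappa_1\approx0.3965$ and impossible for every $\kappa<\kappa_1$, where $\kappa_1$ is an explicit function of the largest root of the fourth Hermite polynomial. The factor $\log^2U$ is the price of exactness: its exponent can be made arbitrarily small once regret $(1+\eps)\sqrt T$ is allowed on the ball. We also find the sharp constant for every member of the family, and characterize up to a constant factor the convex rewards that can be added, far from the origin, to the minimax guarantee.
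\end{abstract}

\section{Introduction}

There are two standard ways to deal with the norm $U$ of the comparator in online linear optimization. One is to guess a bound on it, say $U\le1$, and solve the resulting game. With gradients of norm at most one and dimension at least two, the value of this game is exactly $\sqrt T$ \citep{abernethy08,mo14}. The other is to use a \emph{parameter-free} algorithm, whose regret is within a logarithmic factor of $U\sqrt T$ for all large $U$ at once \citep{streeter12,mo14,orabona16,cutkosky18}. The second approach insures the player against a wrong guess, and in the known bounds the insurance costs something when the guess is right.

\citet[Sec.~5]{mo14} noticed that some insurance is free. For each $p\in(1,2]$, with conjugate exponent $q$, they gave an algorithm with regret at most $(\frac1p+\frac1qU^q)\sqrt T$. Every member of this \emph{power family} is exactly minimax on the unit ball. The smallest bound, $\frac12(1+U^2)\sqrt T$, belongs to $p=2$, which is gradient descent. In the same paper they obtained regret $\BO(U\sqrt{T\log U})$ for large $U$ from a different algorithm, without the exact guarantee on the ball. This leaves a question: how slowly can the regret of an exactly minimax algorithm grow with $U$?

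To our knowledge, later work has not improved on quadratic growth. \citet{zhang22} showed that the best leading term for a parameter-free algorithm is $U\sqrt{2T\log U}$, but their bound exceeds $2\sqrt{2T}$ at $U=1$. Adding the plays of a parameter-free algorithm to those of gradient descent, as in \citet{cutkosky19}, gives regret $(1+\eps)\sqrt T$ on the ball, but the logarithmic term becomes $\log(U/\eps)$ and diverges as $\eps\to0$. Sharp trade-offs between comparators are known in one dimension \citep{cover66,koolen13,zhang26}. There, however, exact minimaxity forces linear regret outside the ball (Proposition~\ref{prop:rigid}).

We show that from dimension two onward \emph{an algorithm can be both exactly minimax and parameter-free}, and we find the optimal bound down to the constant inside the logarithm. Let $\xi$ be the largest root of the Hermite polynomial $H(y)=y^4-6y^2+3$, and set
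\begin{equation}\label{eq:constants}
\xi=\sqrt{3+\sqrt6},\qquad K=\xi^3(\xi^2-1)e^{-\xi^2/2}\approx3.711,\qquad
\kappa_p=\frac{4}{(2-p)eK}\approx\frac{0.3965}{2-p}~.
\end{equation}
Our main result, Theorem~\ref{thm:main} in Section~\ref{sec:tight}, says that the bound
\begin{equation}\label{eq:target}
\Regret(u)\le U\sqrt{2T\log\big(\kappa\,U\log^2U\big)}\qquad\text{whenever }U=\norm u\ge U_0,
\end{equation}
with $U_0$ independent of $T$, is compatible with regret $\sqrt T$ on the unit ball if $\kappa>\kappa_1$, and incompatible with it if $\kappa<\kappa_1$. The guarantee on the ball holds for every $T$ and has no lower-order term. One can even keep the entire guarantee of the $p$-th member of the power family, for any $p<2$, and the threshold is then $\kappa_p$. Gradient descent, which has the best bound in the family, is the only member that cannot be upgraded in this way.

The tools are developed in Sections~\ref{sec:potentials} and~\ref{sec:boundary}. \citet{mo14} solve games in which the adversary always plays parallel to the sum of its past plays, or always orthogonal to it. Our adversary plays parallel while that sum has norm above $\xi\sqrt t$, and orthogonal afterwards. The player's potential changes form on the same boundary. Switching between radial and tangential motion appears in a different martingale control problem in \citet{cox23}. Square-root boundaries for Brownian motion go back to \citet{breiman67} and \citet{shepp67}, and $\xi$ itself is the constant in the fourth-moment inequality of \citet{davis76}. \citet{harvey23} used such a boundary, with a matching self-similar potential, to solve the anytime two-expert problem, and we borrow that pairing from them.

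In Section~\ref{sec:price} we isolate what exactness costs by allowing regret $(1+\eps)\sqrt T$ on the ball. Table~\ref{tab:bounds} collects the results.

\begin{table}[t]
\centering\small
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{llll}
&Regret for $U\le1$&Regret for large $U$&\\
\multicolumn{4}{l}{\textbf{Bounds for all large $U$ at once}}\\\hline
(A)&$\sqrt T$&$(\frac1p+\frac1qU^q)\sqrt T$, \ $q\ge2$&\citet{mo14}\\
(B)&$\BO(\sqrt T)$&$\BO(U\sqrt{T\log U})$&\citet{mo14}\\
(C)&$\BO(\sqrt T)$&$(1+o(1))\,U\sqrt{2T\log U}$&\citet{zhang22}\\
(D)&$\sqrt T$&$U\sqrt{2T\log(\kappa U\log^2U)}$, \ any $\kappa>\kappa_1$&Theorem~\ref{thm:main}\\
(E)&$(1+\eps)\sqrt T$&$U\sqrt{2T\log(U\log^jU)}$, \ any $j>0$&Corollary~\ref{cor:slack}\\
\multicolumn{4}{l}{\textbf{Bounds for one large $U$ given in advance}}\\\hline
(F)&$\sqrt T$&$U\sqrt{2T\log\Theta(U\log U)}$&Corollary~\ref{cor:two}\\
(G)&$(1+\eps)\sqrt T$&$U\sqrt{2T\log\Theta(U/(\eps\log U))}$&Corollary~\ref{cor:two}
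\end{tabular}
\caption{Regret in dimension at least two, with $\eps\in(0,1]$ fixed. No $\kappa<\kappa_1$ is possible in (D). Rows (F) and (G) have matching lower bounds. Row (C) does not require knowledge of $T$.}
\label{tab:bounds}
\end{table}

\section{Notation and Problem Setting}

Let $\Hilbert\ne\{0\}$ be a real Hilbert space. In round $t=1,\dots,T$ the player picks $w_t\in\Hilbert$ and then sees $g_t\in\Hilbert$ with $\norm{g_t}\le1$. The regret is $\Regret(u)=\sum_{t=1}^T\ang{g_t,w_t-u}$, and $U$ always denotes $\norm u$. Other gradient bounds and radii follow by scaling. Algorithms are deterministic. The lower bounds extend to expected regret, since a randomized play can be replaced by its mean. The horizon is known. This is necessary, since otherwise the best constant in front of $\sqrt T$ exceeds $1.3$ already on a line \citep{harvey23}.

We write $Z$ for a standard Normal variable and $a_+=\max(a,0)$. Put
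\[
\eta=\frac1{\sqrt T},\qquad\theta_t=-\sum_{i\le t}g_i,\qquad x=\eta\norm{\theta_T},\qquad W_t=\eta\sum_{i\le t}\ang{-g_i,w_i}~.
\]
We call $W_t$ the (normalized) \emph{reward}. The reward--regret duality of \citet[Thm.~1]{mo14} comes down to the identity
\begin{equation}\label{eq:duality}
\max_{\norm u=U}\Regret(u)=(Ux-W_T)\sqrt T~.
\end{equation}

\paragraph{Exactly minimax algorithms}
For $p\in[1,2]$ let $f_p(x)=(x^p-1)/p$. An algorithm is \emph{$p$-minimax} if $W_T\ge f_p(x)$ on every sequence. By \eqref{eq:duality}, being $1$-minimax means having regret at most $\sqrt T$ on the unit ball. For $p>1$, being $p$-minimax means having regret at most $(\frac1p+\frac1qU^q)\sqrt T$ for all $u$, which implies being $1$-minimax.

In two cases the requirement leaves no freedom. Both follow from the averaging argument of \citet{cover66}.

\begin{proposition}\label{prop:rigid}
Let $e_1$ be a unit vector.
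\begin{enumerate}
\item[(a)] On every sequence in $\{\pm e_1\}^T$, a $2$-minimax algorithm has regret exactly $\frac12(1+U^2)\sqrt T$ against $u=\eta\theta_T$.
\item[(b)] If $\Hilbert=\R$, an algorithm attaining the minimax regret against $[-1,1]$ has worst-case regret at least $(U-1)T$ at every norm $U\ge1$.
\end{enumerate}
\end{proposition}
\begin{proof}
Under uniformly random signs $\E W_T=0$ and $\E x^2=1$. In (a), the nonnegative variable $W_T-f_2(x)$ has mean zero, so it vanishes on every sign sequence. Apply \eqref{eq:duality} with $U=x$. In (b), the minimax regret is $\sqrt T\,\E x$ \citep{cover66,ma13}, so the same argument gives $W_T=x-\E x$. Apply \eqref{eq:duality} to a constant sequence, where $x=\sqrt T$.
\end{proof}

\section{Scalar Potentials and the Conversion of Reward to Regret}\label{sec:potentials}

Our algorithms play multiples of $\theta_t$, and the multiple is driven by one scalar process:
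\[
v_t=\eta^2\Big(\norm{\theta_t}^2-\sum_{i\le t}\norm{g_i}^2\Big),\qquad r_t=\sqrt{t/T+v_t}\ \ge\ \eta\norm{\theta_t}~.
\]
An orthogonal adversary keeps $v_t=0$. In general $v_{t+1}-v_t=-2\eta^2\ang{\theta_t,g_{t+1}}$, so
\begin{equation}\label{eq:steps}
|v_{t+1}-v_t|\le2\eta r_t,\qquad r_{t+1}\le r_t+\eta,\qquad x\le r_T=\sqrt{1+v_T}~.
\end{equation}
The play $w_{t+1}=2\alpha\eta\theta_t$ earns $W_{t+1}-W_t=\alpha(v_{t+1}-v_t)$.

Call a potential $\Phi(\tau,v)$ \emph{admissible} if, for every $\tau=t/T<1$ and every $v\ge-\tau$, there is an $\alpha\in\R$ with
\begin{equation}\label{eq:adm}
\Phi(\tau+\eta^2,v+\Delta)\le\Phi(\tau,v)+\alpha\Delta\qquad\text{for all }|\Delta|\le2\eta\sqrt{\tau+v}~.
\end{equation}
At $\tau=0$ we require this only for $v=0$. To \emph{follow} $\Phi$ is to play with such an $\alpha$, which can be found by a one-dimensional search. A player who follows $\Phi$ from time $t$ to time $t'$ earns at least $\Phi(t'/T,v_{t'})-\Phi(t/T,v_t)$. Nonnegative combinations of admissible potentials are admissible.

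We will use two known kinds of potential. The first is the orthogonal case of \citet{mo14}. The second is a Normal smoothing for the class of functions studied by \citet{eaton74} and \citet{pinelis94}. Proofs not given in the text are in the Appendix.

\begin{lemma}\label{lem:basic}
The following potentials are admissible.
\begin{enumerate}
\item[(a)] Any concave function of $v\in[-1,\infty)$ alone.
\item[(b)] $\E\varphi(\sqrt{\tau+v}+\sqrt{1-\tau}\,Z)$, where $\varphi\in C^2(\R)$ is even and $\varphi''$ is convex with at most exponential growth. An example is $\cosh(\lambda\sqrt{\tau+v})\,e^{-\lambda^2\tau/2}$.
\end{enumerate}
\end{lemma}

Gradient descent follows the potential $v/2$, whereas a final reward of $f_p(\sqrt{1+v_T})$ is enough to be $p$-minimax. The difference is the \emph{surplus}
\begin{equation}\label{eq:surplus}
S_p(v)=\frac v2-f_p(\sqrt{1+v}),\qquad S_p(0)=S_p'(0)=0,\qquad S_p''(v)=\frac{2-p}4(1+v)^{p/2-2}~.
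\end{equation}
In particular $S_p\ge0$, and $S_1(v)=\frac12(\sqrt{1+v}-1)^2\le v^2/2$. An exactly minimax player must finance any insurance out of this surplus. The next lemma says how much reward the insurance has to pay.

\begin{lemma}\label{lem:convert}
Fix $j,\kappa>0$. Let $k_0=2^j/(e\kappa)$ and $\rho(U)=U\sqrt{2\log(\kappa U\log^jU)}$. For an algorithm that always has $W_T\ge-2$, consider the guarantees
\[
\text{\upshape(W)}\ \ W_T\ge k\,x^{-2j-1}e^{x^2/2}\ \text{ if }x\ge x_0,\qquad\quad
\text{\upshape(R)}\ \ \Regret(u)\le\rho(U)\sqrt T\ \text{ if }U\ge U_0~.
\]
If $k>k_0$, then {\upshape(W)} implies {\upshape(R)} for some $U_0=U_0(j,\kappa,k,x_0)$. If $k<k_0$, then {\upshape(R)} implies {\upshape(W)} for some $x_0=x_0(j,\kappa,k,U_0)$.
\end{lemma}

For $j=2$, the value $\kappa=\kappa_p$ corresponds to $k_0=(2-p)K$. Our task is therefore to show that the best reward of a $p$-minimax algorithm for large $x$ is $(2-p)K\,x^{-5}e^{x^2/2}$.

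\section{Minimax Analysis at a Hermite Boundary}\label{sec:boundary}

\subsection{The switching adversary}

Let $B$ be a standard Brownian motion. A \emph{switching rule} is a stopping time $\sigma\le1$ on $C[0,1]$, possibly using an independent random seed, that is almost surely continuous at the path $B$ in the uniform norm. The rules we use are built from hitting times of smooth curves. They have this property because Brownian motion crosses such a curve immediately after hitting it.

\begin{lemma}\label{lem:switch}
Let $\dim\Hilbert\ge2$, let $\eps\ge0$, and let $h\ge0$ be continuous. Suppose that for infinitely many $T$ some algorithm guarantees $W_T\ge f_p(x)+h(x)-\eps$. Then every switching rule satisfies
\begin{equation}\label{eq:switch}
\E\big[h(|B_1|);\,\sigma=1\big]\le\eps+\E S_p(B_\sigma^2-\sigma)~.
\end{equation}
\end{lemma}
\begin{proof}
Take independent uniform signs $\varepsilon_1,\dots,\varepsilon_T$. Let $B^T$ be the piecewise linear path with $B^T_{t/T}=\eta\sum_{i\le t}\varepsilon_i$, and let $n=\lceil T\sigma(B^T)\rceil$. For $t\le n$ the adversary plays $g_t=-\varepsilon_te_1$, with $e_1$ a fixed unit vector. For $t>n$ it plays $\varepsilon_t$ times a unit vector orthogonal to $\theta_{t-1}$, chosen as a function of $\theta_{t-1}$. The event $t\le n$ depends only on the seed and the first $t-1$ signs. Hence $\E W_T=0$, and $\E[f_p(x)+h(x)]\le\eps$.

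Here $x^2=(B^T_{n/T})^2+1-n/T$. By Donsker's theorem and the continuous mapping theorem, $x$ converges in law to $X=\sqrt{1+B_\sigma^2-\sigma}$. The function $f_p+h$ is continuous and bounded below, so $\E[f_p(X)+h(X)]\le\eps$. Since $\E[B_\sigma^2-\sigma]=0$, we have $\E f_p(X)=-\E S_p(B_\sigma^2-\sigma)$. Finally, $X=|B_1|$ when $\sigma=1$.
\end{proof}

To analyze switching at the boundary $\xi\sqrt t$, we use the Ornstein--Uhlenbeck process $Y$ with generator $\Gen=\frac12(\partial_y^2-y\partial_y)$. Let $\zeta$ be its hitting time of $\xi$. Fix $m\ge4$, let $M=H(\xi+m)$, and define
\[
\psi(y)=\min\{1,H(y)/M\}\,\mathbf 1\{y>\xi\},\qquad\Pi(a,y)=\E\big[\psi(Y_a);\,\zeta>a\mid Y_0=y\big]~.
\]

\begin{lemma}\label{lem:survival}
For $y>\xi$ and $a\ge0$ we have $\Pi(a,y)\le e^{-2a}H(y)/M$. If also $y\le e^{a/2}$, then $\Pi(a,y)\ge(1-10/m^2)\,e^{-2a}H(y)/M$.
\end{lemma}

\begin{theorem}\label{thm:lower}
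Let $\dim\Hilbert\ge2$, $p\in[1,2]$ and $k,x_0>0$. Suppose that for infinitely many $T$ some $p$-minimax algorithm guarantees $W_T\ge kx^{-5}e^{x^2/2}$ whenever $x\ge x_0$. Then $k\le(2-p)K$.
\end{theorem}
\begin{proof}
Fix $0<k'<k$. As $f_p$ grows polynomially, these algorithms guarantee $W_T\ge f_p(x)+h(x)$ for some continuous $h\ge0$ that does not depend on $T$ and equals $k'x^{-5}e^{x^2/2}$ beyond some $x_1>\xi$.

For small $\delta>0$ use the following rule. Wait until time $\delta$. Continue with probability $\psi(|B_\delta|/\sqrt\delta)$, and otherwise stop. After continuing, stop when $|B_t|=\xi\sqrt t$ or $t=1$. The process $a\mapsto e^{-a/2}B_{e^a}$ is a stationary version of $Y$, and it is reversible. So for $\delta\le t\le1$, given $|B_t|=y\sqrt t$, the probability of having continued and not met the boundary by time $t$ is $\Pi(\log(t/\delta),y)$ if $y>\xi$, and zero otherwise.

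By Lemma~\ref{lem:survival}, the left side of \eqref{eq:switch} is at least
\[
\sqrt{\frac2\pi}\,\Big(1-\frac{10}{m^2}\Big)\frac{k'\delta^2}M\int_{x_1}^{\delta^{-1/2}}\frac{H(y)}{y^5}\,dy
=\Big(1-\frac{10}{m^2}\Big)k'\cdot\frac{\delta^2\log(1/\delta)}{\sqrt{2\pi}\,M}+\BO(\delta^2)~.
\]
For the right side, note that $(y^5-y^3)e^{-y^2/2}$ has derivative $-y^2H(y)e^{-y^2/2}$, so
\[
\int_\xi^\infty y^2H(y)e^{-y^2/2}\,dy=K~.
\]
It\^o's isometry and Lemma~\ref{lem:survival} now give
\[
\E(B_\sigma^2-\sigma)^2=4\int_0^1\E[B_t^2;\,\sigma>t]\,dt
\le2\delta^2+4\int_\delta^1t\,\sqrt{\frac2\pi}\,\frac{K\delta^2}{Mt^2}\,dt
=2\delta^2+8K\cdot\frac{\delta^2\log(1/\delta)}{\sqrt{2\pi}\,M}~.
\]
We always have $B_\sigma^2-\sigma\ge-\delta$, and \eqref{eq:surplus} gives $S_p(v)\le\frac{2-p}8(1-\delta)^{-2}v^2$ for $v\ge-\delta$. Insert these bounds in \eqref{eq:switch} with $\eps=0$, divide by $\delta^2\log(1/\delta)$, and let $\delta\to0$. The result is $(1-10/m^2)k'\le(2-p)K$. Let $m\to\infty$ and $k'\to k$.
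\end{proof}

\subsection{The matching potential}

We now build a potential that turns the leading part $v^2/8$ of the surplus $S_1$ into reward for large $x$. For $s\ge0$ define
\[
Q_0(s)=-\frac{(s-1)_+^2}8+\frac{(s-\xi^2)_+^2}8,\qquad
J(s)=\frac1{16}\int_{\xi^2}^\infty(s-a)_+^2\,a^{-5/2}e^{a/2}\,da,\qquad Q=Q_0+KJ,
\]
and set
\[
P(\tau,v)=\tau^2\,Q(1+v/\tau)\quad\text{for }\tau>0,\qquad P(0,0)=0~.
\]
Inside the boundary, where $\sqrt{\tau+v}\le\xi\sqrt\tau$, this is the concave function $-v_+^2/8$. Outside, it is convex in $v$. For $s>\xi^2$ we have $J'''(s)=\frac18s^{-5/2}e^{s/2}$, so by l'H\^opital's rule
\begin{equation}\label{eq:J}
J(y^2)\sim y^{-5}e^{y^2/2}\qquad(y\to\infty)~.
\end{equation}
Exact minimaxity leaves no room for a discretization error. The key fact is that $P$ has none.

\begin{theorem}\label{thm:potential}
The potential $P$ is admissible for every $T$.
\end{theorem}
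\begin{proof}
Let $A=KJ''$. This function is continuous and vanishes on $[0,\xi^2]$. Beyond $\xi^2$ its derivative is $\frac K8s^{-5/2}e^{s/2}$, which is increasing because $\xi^2>5$. So $A$ is nonnegative, nondecreasing and convex. The derivative $Q'$ is locally Lipschitz, and $Q''\le A$ almost everywhere, with equality for $s>\xi^2$. We claim that
\begin{equation}\label{eq:ode}
(s-1)Q'(s)-2Q(s)=2sA(s)\qquad\text{for all }s\ge0~.
\end{equation}
Both sides vanish for $s\le\xi^2$. For $s>\xi^2$ let $D=2sQ''-(s-1)Q'+2Q$. Then
\[
D'=2sQ'''+(3-s)Q''+Q',\qquad D''=2sQ''''+(5-s)Q'''=0~.
\]
With $z=\xi^2-1$, the right limits of $Q,Q',Q'',Q'''$ at $\xi^2$ are $-z^2/8$, $-z/4$, $0$ and $z/(8\xi^2)$. Thus $D$ and $D'$ both start at zero, which proves \eqref{eq:ode}. It follows that
\begin{equation}\label{eq:pde}
\partial_\tau P=-2(\tau+v)A(1+v/\tau),\qquad\partial_v^2P\le A(1+v/\tau)\quad\text{a.e.}
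\end{equation}

At $(0,0)$ condition \eqref{eq:adm} holds because $Q(1)=0$. Fix $\tau>0$ and $v\ge-\tau$, and let $r=\sqrt{\tau+v}$. If $r=0$, then \eqref{eq:adm} follows from $\partial_\tau P\le0$, so assume $r>0$. For $a,b\in(0,1]$ let $\beta$ be the mean-zero variable with values $-a$ and $b$, and consider
\[
N(\ell)=\E P(\tau+\ell^2,\,v+2r\ell\beta),\qquad0\le\ell\le\eta~.
\]
The two arguments of $P$ sum to $r^2+\ell^2+2r\ell\beta\ge0$, so $N$ is well defined. Write $A_\beta$ for the value of $A$ in \eqref{eq:pde} at this point. Then
\[
N'(\ell)=-4\ell\,\E\big[(r^2+\ell^2+2r\ell\beta)A_\beta\big]+2r\,\E[\beta\,\partial_vP]~.
\]
As $A$ is nondecreasing, $\E[\beta A_\beta]\ge0$, and the first term is at most $-4\ell r^2\,\E A_\beta$. The second term is $2r\frac{ab}{a+b}$ times the integral of $\partial_v^2P$ over an interval of length $2r\ell(a+b)$. By \eqref{eq:pde} and the convexity of $A$, it is at most
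\[
4\ell r^2\cdot\frac{ab}2(A_{-a}+A_b)\le4\ell r^2\Big(\frac b{a+b}A_{-a}+\frac a{a+b}A_b\Big)=4\ell r^2\,\E A_\beta,
\]
where we used $a,b\le1$. Hence $N(\eta)\le N(0)$.

Put $F(b)=P(\tau+\eta^2,v+2r\eta b)-P(\tau,v)$ for $|b|\le1$. We have shown that $F(b)/b\le-F(-a)/a$ for all $a,b\in(0,1]$. Define $\alpha$ by $2r\eta\alpha=\sup_{0<b\le1}F(b)/b$. Then $F(b)\le2r\eta\alpha b$ for $0<|b|\le1$, and by continuity also at $b=0$. This is \eqref{eq:adm}.
\end{proof}

\section{Tight Bounds for the Power Family}\label{sec:tight}

\subsection{An exactly minimax, parameter-free algorithm}

Adding a fixed multiple of $P$ to the potential of gradient descent already gives the right order inside the logarithm, with an explicit bound for all $T$ and $U$.

\begin{theorem}\label{thm:explicit}
In any Hilbert space and for any $T$, the algorithm that follows $v/2+P(\tau,v)/K$ has $\Regret(u)\le\sqrt T$ for $U\le1$, and
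\[
\Regret(u)\le\sqrt T+(U-1)\sqrt{2T\log\big(7U(7+\log U)^2\big)}\qquad\text{for }U\ge1~.
\]
\end{theorem}
\begin{proof}
We first check that $-Q_0(r^2)/K\le\frac12(r-1)^2$ for all $r\ge0$. For $r\le\xi$ this follows from $(\xi+1)^2<4K$. For $r\ge\xi$, we use $(\xi^2-1)/(4K)<1/3$ and $\xi^2>5$ to get
\[
-\frac{2Q_0(r^2)}K=\frac{\xi^2-1}{4K}(2r^2-1-\xi^2)\le\frac23r^2-2=(r-1)^2-\frac{(r-3)^2}3~.
\]
By Theorem~\ref{thm:potential} and \eqref{eq:steps},
\[
W_T\ge\frac{r_T^2-1}2+\frac{Q_0(r_T^2)}K+J(r_T^2)\ge r_T-1+J(r_T^2)\ge x-1+J(x^2)~.
\]
So the algorithm is $1$-minimax.

Now let $U\ge1$. The function $h(x)=J(x^2)$ is convex and nonnegative. If $h'(b)\ge U-1$, then $(U-1)x-h(x)\le(U-1)b$ for all $x$, and \eqref{eq:duality} gives regret at most $(1+(U-1)b)\sqrt T$. Take $\ell=7+\log U$ and $b^2=2\log(7U\ell^2)$. Then $b^2\ge2\log343>\xi^2+6$, and the inequality $2\log\ell\le\ell/10+4$ gives $b^2\le2.2\,\ell$. Therefore
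\[
h'(b)=\frac b4\int_{\xi^2}^{b^2}(b^2-a)a^{-5/2}e^{a/2}\,da
\ge\frac{e^{b^2/2}}{4b^4}\int_0^6ye^{-y/2}\,dy\ge\frac{7U}{4.84}(1-4e^{-3})>U~.\qedhere
\]
\end{proof}

\subsection{Reaching the sharp constant}

To match Theorem~\ref{thm:lower}, the multiple of $P$ must approach $2-p$. The surplus covers such a multiple only while $v$ is small. We therefore use $P$ until $v$ first exceeds a small threshold, and then move its gains into a mixture of exponential potentials.

\begin{theorem}\label{thm:main}
Let $p\in[1,2)$ and let $\kappa_p$ be as in \eqref{eq:constants}.
\begin{enumerate}
\item[(a)] If $\kappa>\kappa_p$, there is a $U_0$ such that, for every $T$ and every Hilbert space, some $p$-minimax algorithm satisfies \eqref{eq:target}.
\item[(b)] If $0<\kappa<\kappa_p$ and $\dim\Hilbert\ge2$, then for every $U_0$ and all sufficiently large $T$, no $p$-minimax algorithm satisfies \eqref{eq:target}.
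\end{enumerate}
\end{theorem}
\begin{proof}
Part (b) follows from Lemma~\ref{lem:convert} with $j=2$ and Theorem~\ref{thm:lower}. For (a), fix $0<k<(2-p)K$. By Lemma~\ref{lem:convert} it suffices to find an $x_0$ and, for each $T$, a $p$-minimax algorithm with $W_T\ge kx^{-5}e^{x^2/2}$ whenever $x\ge x_0$.

Choose $k_1$ and $\gamma$ with $k<k_1<\gamma K<(2-p)K$. By \eqref{eq:surplus} there is a $\delta\in(0,1)$ with $S_p(v)>\gamma v^2/8$ on $(0,2\delta]$. Let $d>0$ be the minimum of $S_p(v)-\gamma v^2/8$ on $[\delta,2\delta]$. For $L\ge1$ define
\[
C_L(\tau,v)=\sqrt{\frac2\pi}\int_L^\infty\cosh(\lambda\sqrt{\tau+v})\,e^{-\lambda^2\tau/2}\,\frac{d\lambda}{\lambda^5},\qquad I_L(y)=C_L(1,y^2-1)~.
\]
The function $I_L$ is increasing. Completing the square shows that, for fixed $L$,
\begin{equation}\label{eq:I}
I_L(y)=e^{y^2/2}\,\E\big[(y+Z)^{-5};\,y+Z\ge L\big]+\BO(1)\sim y^{-5}e^{y^2/2}\qquad(y\to\infty)~.
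\end{equation}
By Lemma~\ref{lem:basic} and Theorem~\ref{thm:potential}, the potentials
\[
\Phi_1(\tau,v)=\frac v2+\gamma P(\tau,v)\qquad\text{and}\qquad\Phi_2(\tau,v)=f_p(\sqrt{1+v})+k_1C_L(\tau,v)
\]
are admissible.

\emph{Choice of $L$.} We claim that for large $L$ we have $\Phi_1\ge\Phi_2$ on $(0,1]\times[\delta,2\delta]$. Write $y=\sqrt{1+v/\tau}$. Since $P\ge-v_+^2/8+K\tau^2J(y^2)$, it is enough to show
\begin{equation}\label{eq:handover}
k_1C_L(\tau,v)\le d+\gamma K\tau^2J(y^2)~.
\end{equation}
Substituting $\lambda/\sqrt\tau$ for $\lambda$ and splitting the integral at $1$ gives
\[
C_L(\tau,v)\le C_1(\tau,v)=\tau^2\sqrt{\frac2\pi}\int_{\sqrt\tau}^\infty\cosh(\lambda y)e^{-\lambda^2/2}\,\frac{d\lambda}{\lambda^5}\le\tau^2I_1(y)+e^y~.
\]
As $\tau\to0$ we have $y\to\infty$ uniformly in $v$. Moreover $\tau\ge\delta/y^2$, so $e^y=o(\tau^2I_1(y))$. By \eqref{eq:J}, \eqref{eq:I} and $k_1<\gamma K$, there is a $\tau_0>0$ such that \eqref{eq:handover} holds for all $\tau\le\tau_0$ and all $L\ge1$. For $\tau\ge\tau_0$ we have $C_L\le\int_L^\infty e^{2\lambda-\lambda^2\tau_0/2}d\lambda$, which is below $d/k_1$ for large $L$. This proves the claim. None of the constants chosen so far depends on $T$.

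\emph{The algorithm.} Suppose $T\ge8/\delta^2$. Follow $\Phi_1$ until the first time $n$ with $v_n\ge\delta$, and follow $\Phi_2$ from then on. If there is no such $n\le T$, then $x<\sqrt2$ and
\[
W_T\ge v_T/2-\gamma(v_T)_+^2/8\ge f_p(r_T)\ge f_p(x)~.
\]
Otherwise $r_{n-1}\le\sqrt2$, and \eqref{eq:steps} gives $v_n\le\delta+2\sqrt2\,\eta\le2\delta$. By the claim $W_n\ge\Phi_2(n/T,v_n)$, and hence
\[
W_T\ge\Phi_2(1,v_T)\ge f_p(x)+k_1I_L(x)~.
\]
So the algorithm is $p$-minimax, and by \eqref{eq:I} it has the required reward beyond some $x_0\ge\sqrt2$ that is independent of $T$.

If $T<8/\delta^2$, use gradient descent, which is $p$-minimax. Since $x\le\sqrt T$, the remaining requirement is vacuous once $x_0\ge\sqrt8/\delta$.
\end{proof}

The theorem does not decide the single value $\kappa=\kappa_p$.

\section{The Price of Exactness}\label{sec:price}

Here is the intuition for the factor $\log^2U$. To finish at $x=c$, the normalized walk has to drift at speed $c$. Whether it is doing so becomes visible by time $c^{-2}$, when $v$ is of order $c^{-2}$ and the surplus is of order $c^{-4}$. The player must buy insurance against $x\ge c$ by then. Its budget is therefore about $c^{-4}$, and the relevant level is $c^2\approx2\log U$. The next theorem makes this precise for a general convex reward $h$, and shows that slack on the unit ball adds to the budget. Define
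\[
\Tail_h(c)=\E\big[h(|Z|);\,|Z|\ge c\big]~.
\]

\begin{theorem}\label{thm:criterion}
There is a universal constant $C$ with the following property. Let $h:[0,\infty)\to[0,\infty)$ be convex and zero on $[0,4]$, let $\eps\ge0$, and consider the guarantee
\begin{equation}\label{eq:bonus}
W_T\ge x-1-\eps+h(x)~.
\end{equation}
\begin{enumerate}
\item[(a)] If $\Tail_h(c)\le(\eps+c^{-4})/C$ for all $c\ge4$, then \eqref{eq:bonus} is achievable for every $T$ in every Hilbert space.
\item[(b)] If $\dim\Hilbert\ge2$ and \eqref{eq:bonus} is achievable for infinitely many $T$, then $\Tail_h(c)\le C(\eps+c^{-4})$ for all $c\ge4$.
\end{enumerate}
\end{theorem}

It follows that the exponent $2$ in \eqref{eq:target} is entirely due to exactness.

\begin{corollary}\label{cor:slack}
For every $\eps\in(0,1]$ and $j>0$ there is a $U_0$ such that, for every $T$, some algorithm has regret at most $(1+\eps)\sqrt T$ for $U\le1$ and at most $U\sqrt{2T\log(U\log^jU)}$ for $U\ge U_0$.
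\end{corollary}
\begin{proof}
Let $h(x)=(2^jx^{-2j-1}e^{x^2/2}-\Lambda)_+$ for $x\ge4$, and let $h=0$ on $[0,4)$. For large $\Lambda$ this function is convex and zero on $[0,4]$, and dominated convergence gives $\E h(|Z|)\le\eps/C$. Apply Theorem~\ref{thm:criterion}(a), and then Lemma~\ref{lem:convert} with $\kappa=1$ and $k=2^j$.
\end{proof}

The criterion also gives the trade-off between two prescribed radii. The transition between exact and approximate minimaxity occurs when $\eps$ is of order $1/\log^2U$.

\begin{corollary}\label{cor:two}
Let $\dim\Hilbert\ge2$. Let $R(U,\eps)$ be the infimum of all $R$ such that, for every $T$, some algorithm has regret at most $(1+\eps)\sqrt T$ on the unit ball and at most $R\sqrt T$ on the ball of radius $U$. As $U\to\infty$, uniformly in $\eps\in[0,1]$,
\[
R(U,\eps)=U\sqrt{2\log\frac{U\log U}{1+\eps\log^2U}+\BO(1)}~.
\]
\end{corollary}

\appendix
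\section{Proofs}

\subsection{Proof of Lemma~\ref{lem:basic}}
\begin{proof}
For (a), take $\alpha$ to be a supergradient at $v$. One exists because $v\ge-\tau>-1$.

For (b), we first observe that if $\chi$ is even and $\chi''$ is convex, then $s\mapsto\chi(\sqrt s)$ is convex. Indeed, $\chi''$ is even and convex, hence nondecreasing on $[0,\infty)$. Its average $\chi'(a)/a$ over $[0,a]$ is then nondecreasing too.

Call the potential $\Phi$ and let $r=\sqrt{\tau+v}$. The observation applies to both
\[
\chi_1(a)=\E\varphi\big(a+\sqrt{1-\tau-\eta^2}\,Z\big)\qquad\text{and}\qquad\chi_2(a)=\tfrac12\big(\chi_1(r+a)+\chi_1(r-a)\big)~.
\]
Thus $\Phi(\tau+\eta^2,v+\Delta)=\chi_1(\sqrt{r^2+\eta^2+\Delta})$ is convex in $\Delta$ and lies below its chord over $[-2\eta r,2\eta r]$. At $\Delta=0$ the chord has value $\chi_2(\eta)$. Jensen's inequality in the variable $Z^2$ gives $\chi_2(\eta)\le\E\chi_2(\eta Z)=\Phi(\tau,v)$. So \eqref{eq:adm} holds with $\alpha$ the slope of the chord, or with $\alpha=0$ if $r=0$. The example comes from $\varphi(a)=e^{-\lambda^2/2}\cosh(\lambda a)$.
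\end{proof}

\subsection{Proof of Lemma~\ref{lem:convert}}
\begin{proof}
Write $E(x)=x^{-2j-1}e^{x^2/2}$.

Assume (W) with $k>k_0$. Let $U$ be large and $b=\rho(U)/U$. By \eqref{eq:duality} we must show $W_T\ge U(x-b)$. This is clear if $x\le b-2/U$. Otherwise $x\ge x_0$. The function $\log E$ is convex, with slope $b'=b-(2j+1)/b>0$ at $b$. Using $e^y\ge e\,y_+$, we get
\[
W_T\ge kE(b)e^{b'(x-b)}\ge k\,e\,b'E(b)\,(x-b)_+~.
\]
Since $e^{b^2/2}=\kappa U\log^jU\sim\kappa U(b^2/2)^j$, we have $k\,e\,b'E(b)\sim(k/k_0)U$. This exceeds $U$ for large $U$.

Now assume (R). For large $x$ take $U=k_0x^{-2j}e^{x^2/2}\ge U_0$. Then $\log U\sim x^2/2$, so $\kappa U\log^jU\sim e^{x^2/2-1}$ and $\rho(U)=U\sqrt{x^2-2+o(1)}$. By \eqref{eq:duality},
\[
W_T\ge Ux-\rho(U)=(1+o(1))\,U/x=(k_0+o(1))E(x)~.\qedhere
\]
\end{proof}

\subsection{Proof of Lemma~\ref{lem:survival}}
\begin{proof}
Write $\E_y$ for expectation given $Y_0=y$. We apply It\^o's formula only to polynomials of the Gaussian process $Y$, so all local martingales below are martingales. A direct calculation gives $\Gen H=-2H$. Since $H(\xi)=0$, optional stopping yields
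\begin{equation}\label{eq:eigen}
\E_y[H(Y_a);\,\zeta>a]=e^{-2a}H(y)~.
\end{equation}
The upper bound follows because $\psi\le H/M$ on $(\xi,\infty)$.

For the lower bound let $G(y)=(y-\xi)^2H(y)$. The four roots of $H$ are real and at most $\xi$, so $(y-\xi)H'(y)\le4H(y)$ for $y\ge\xi$. On this half-line,
\[
\Gen G=-2G+\big(1-y(y-\xi)\big)H+2(y-\xi)H'\le-3G+9H~.
\]
Equivalently, $\Gen(G-9H)\le-3(G-9H)$. The function $G-9H$ vanishes at $\xi$, so optional stopping and \eqref{eq:eigen} give
\[
\E_y[G(Y_a);\,\zeta>a]\le9e^{-2a}H(y)+e^{-3a}G(y)\le10e^{-2a}H(y)\qquad\text{for }\xi<y\le e^{a/2}~.
\]
Finally, $M\psi\ge H-G/m^2$ on $(\xi,\infty)$: up to $\xi+m$ the left side equals $H$, and beyond that point the right side is negative. Take expectations on the event $\zeta>a$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:criterion}}
\begin{proof}[Proof of (a)]
Write $h(x)=\int(x-c)_+\,d\nu(c)$ for a locally finite measure $\nu$ on $[4,\infty)$. We give two strategies for each hinge $(x-c)_+$ and then mix them.

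As in \citet{eaton74}, we bound the hinge by a cubic, $\varphi_c(x)=c^2(|x|-c+1/c)_+^3\ge(x-c)_+$. Let $N_c$ be the potential that Lemma~\ref{lem:basic}(b) associates with $\varphi_c$. Consider a state with
\begin{equation}\label{eq:cheap}
\sqrt{\tau+v}\le\sqrt\tau+3/c~.
\end{equation}
By Cauchy--Schwarz, $|\sqrt{\tau+v}+\sqrt{1-\tau}\,Z|\le\sqrt{1+Z^2}+3/c$. If $\sqrt{1+Z^2}\ge c-4/c$, then $Z^2\ge c^2-9\ge c^2/4$, and so $\sqrt{1+Z^2}\le|Z|+1/c$. Therefore, in such a state,
\[
N_c(\tau,v)\le c^2\,\E(|Z|-c+5/c)_+^3\le C_0\,\E(|Z|-c)_+=:\omega_c~.
\]
Here $C_0$ is universal, because both $c^2\,\E(|Z|-c+5/c)_+^3$ and $\E(|Z|-c)_+$ are of order $c^{-2}e^{-c^2/2}$ for $c\ge4$.

The \emph{immediate} strategy follows $N_c$ from the start. The initial state satisfies \eqref{eq:cheap}, so it earns at least $(x-c)_+-\omega_c$.

The \emph{delayed} strategy will earn at least $(x-c)_+-\omega_c(c^2v_T-1)_+$. If $c>\sqrt T$, then $x<c$ and playing zero suffices. Otherwise it plays zero until the first time $n$ with $v_n\ge2/c^2$. If there is no such time, then again $x<c$. If there is, \eqref{eq:steps} and $\eta\le1/c$ give $r_n\le\sqrt{n/T}+(\sqrt2+1)/c$, so \eqref{eq:cheap} holds at time $n$. The potential $N_c(\tau,v)-\omega_c(c^2v-1)_+$ is admissible by Lemma~\ref{lem:basic} and is nonpositive at that time. Following it earns the claimed amount.

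Let $d\mu(c)=\omega_c\,d\nu(c)$. If $C\ge12C_0$, then for $c\ge4$
\[
\mu[c,\infty)\le C_0\Tail_h(c)\le(\eps+c^{-4})/12~.
\]
Split $\mu=\mu_1+\mu_2$ by setting $\mu_2[c,\infty)=(\mu[c,\infty)-\eps/12)_+$. Then $\mu_1$ is a nonnegative measure of mass at most $\eps$, and $\mu_2[c,\infty)\le\frac1{12}\max(c,4)^{-4}$ for all $c>0$. For $v>0$,
\[
\int(c^2v-1)_+\,d\mu_2(c)=\int_{v^{-1/2}}^\infty2cv\,\mu_2[c,\infty)\,dc\le\frac{\min(v^2,v)}{12}\le\frac{v^2}{2(\sqrt{1+v}+1)^2}=S_1(v)~.
\]
For $v\le0$ the integral is zero.

Now add three plays: that of gradient descent, the immediate plays integrated against $d\mu_1(c)/\omega_c$, and the delayed plays integrated against $d\mu_2(c)/\omega_c$. Hinges with $c>\sqrt T$ can be dropped, so these integrals are over finite measures. The total reward is at least
\[
v_T/2+h(x)-\eps-S_1(v_T)=r_T-1-\eps+h(x)\ge x-1-\eps+h(x)~.\qedhere
\]
\end{proof}

\begin{proof}[Proof of (b)]
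Apply Lemma~\ref{lem:switch} with $p=1$ to the rule that stops when $B_t=ct/2-1/c$ or $t=1$. Given $B_1=y\ge c$, the Brownian bridge stays above this line with probability
\[
1-\exp\Big(-\frac2c\Big(y-\frac c2+\frac1c\Big)\Big)\ge1-\frac1e>\frac12~.
\]
So the left side of \eqref{eq:switch} is at least $\Tail_h(c)/4$. On the right side, $S_1(v)\le v^2/2$, It\^o's isometry and Brownian scaling give
\[
\E S_1(B_\sigma^2-\sigma)\le2\int_0^\infty\E\big[B_t^2;\,B_t>ct/2-1/c\big]\,dt=\frac2{c^4}\int_0^\infty\E\big[B_t^2;\,B_t>t/2-1\big]\,dt~.
\]
The last integrand decays exponentially in $t$, so the integral is a finite universal constant.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:two}}
\begin{proof}
By \eqref{eq:duality}, the two regret bounds together are equivalent to $W_T\ge\max\{x-1-\eps,\,Ux-R\}$. This is \eqref{eq:bonus} with
\[
h(x)=(U-1)(x-b)_+,\qquad R=1+\eps+(U-1)b~.
\]
Suppose $b\ge4$ and $U\ge2$. For $c\le b$ we have $\Tail_h(c)=\Tail_h(b)=\Theta(Ub^{-2}e^{-b^2/2})$. For $c\ge b$ we have
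\[
\Tail_h(c)\le c^{-4}\,\E[Z^4h(|Z|)]=\BO\big((b/c)^4\,\Tail_h(b)\big)\qquad\text{and}\qquad\eps+c^{-4}\ge(b/c)^4(\eps+b^{-4})~.
\]
Hence, with universal constants,
\[
\sup_{c\ge4}\frac{\Tail_h(c)}{\eps+c^{-4}}=\Theta\Big(\frac{Ub^2e^{-b^2/2}}{1+\eps b^4}\Big)~.
\]
Take $b^2=2\log\frac{U\log U}{1+\eps\log^2U}+a$ for a constant $a\in\R$. Then $b^2\sim2\log U$ uniformly in $\eps\in[0,1]$, so the supremum is $\Theta(e^{-a/2})$ for large $U$. By Theorem~\ref{thm:criterion}, the guarantee is achievable for every $T$ when $a$ is a large positive constant, and it is not when $a$ is a large negative constant. Achievability is monotone in $R$, and $(R/U)^2=b^2+o(1)$. The claim follows.
\end{proof}

\end{document}
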